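# Consistent Classification in Every Intrinsic Dimension via the Kernel Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean classifier scores an instance by an equally weighted average of labelled kernel evaluations, so its only design choice is the kernel. The known ways of making it consistent either retune the kernel as the sample grows, or build the exact dimension of the data into it. We show that neither is necessary. One singular, translation invariant, positive definite kernel on $\mathbb R^d$ makes the mean classifier consistent for all densities, and also for data spread over manifolds and fractals of any positive dimension. We further show that no kernel does this for all non-atomic distributions.

## 1 Introduction

Given labelled instances $\{(x_i,y_i)\}_{i=1}^n$ and a kernel $K$, the *mean classifier* predicts the sign of
$$
f_n(x)=\frac1n\sum_{i=1}^n y_iK(x_i,x).
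$$
Van Rooyen, Menon and Williamson [14] recommend this rule for its simplicity and its immunity to symmetric label noise. They warn that its accuracy rests on having the correct feature map. Long and Servedio [8] later showed that, with a linear kernel, it can be no better than guessing on separable data.

Must the correct kernel depend on the problem? We ask whether *one* kernel can be fixed in advance, for all sample sizes, so that the mean classifier approaches the Bayes risk whatever the shape of the data.

The Hilbert kernel $\|x-x'\|^{-d}$ achieves this when the instances have a density on $\mathbb R^d$ [4]. Its exponent has to match the dimension exactly [1], and its extension to manifolds requires the manifold to be known [15]. This suggests that a kernel without a bandwidth must be told the intrinsic dimension. It need not be. Our results are as follows.

- We construct a single kernel that is consistent for every marginal with a density, and for every marginal satisfying $\mathbb E\|x-x'\|^{-t}<\infty$ for *some* $t>0$ (Theorem 8). In the second case the pointwise error is $O(1/\log n)$, whatever the intrinsic dimension.
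- The main tool is a single sum of cosines $g$ such that $g(x-x')$ is nearly standard normal under *all* sufficiently spread distributions at once (Theorem 7).
- We show that some condition on the marginal is unavoidable: every Borel kernel is inconsistent for some non-atomic marginal (Theorem 10).

Proofs are given in Appendix A.

## 2 Background Ideas

Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$, with marginal $\mu$ on instances and $\eta(x)=\mathbb E[y\mid x]$. The sample consists of $n$ independent draws from $P$.

A *kernel* is a symmetric Borel function $K(x,x')$, real valued for $x\ne x'$. Its values on the diagonal will not matter, since all our marginals are non-atomic. We write $B(x,\delta)$ for the closed ball, $a\wedge b$ for the minimum, and $Z$ for a standard normal variable.

With the convention $\operatorname{sign}(0)=1$, define the *pointwise error*
$$
e_n(x)=\Pr\big[\operatorname{sign}f_n(x)\ne\operatorname{sign}\eta(x)\big].
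$$
The expected misclassification regret of the mean classifier is $\int|\eta|\,e_n\,d\mu$.

**Definition 1.** A kernel is *consistent for $\mu$* if $\int|\eta|\,e_n\,d\mu\to0$ for every $P$ with marginal $\mu$.

**Definition 2.** A marginal $\mu$ is *Frostman* if there are $A,s>0$ such that $\mu(B(x,\delta))\le A\delta^s$ for all $x$ and all $\delta>0$.

Equivalently, two independent instances satisfy $\mathbb E\|x-x'\|^{-t}<\infty$ for some $t>0$. A Frostman marginal has this property for $t<s$, and conversely every ball of radius $\delta$ has squared mass at most $(2\delta)^t\,\mathbb E\|x-x'\|^{-t}$.

Examples include $L^p$ densities, $p>1$, on compact smooth submanifolds of any positive dimension, and the natural measure on the Cantor set. Finite mixtures of Frostman marginals are Frostman, so the dimension may vary from place to place.

## 3 Why Not the Usual Kernels?

Fix a test instance $x$, and call $W_i=|K(x_i,x)|$ the *weight* of the $i$th example. Consistency places two opposing demands on the weights. The first is that they be heavy tailed.

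**Lemma 3.** *If $K$ is consistent for a non-atomic $\mu$, then $\int|K(x',x)|\,d\mu(x')=\infty$ for $\mu$-almost every $x$.*

This excludes the bounded feature maps of [14]. It also excludes any feature map $\phi$ into a Hilbert space, if we want consistency for all densities, since $\|\phi\|$ is bounded on some set of positive volume. A positive definite solution must therefore be singular on the diagonal.

The second demand is that no single example outvote all the others.

**Lemma 4.** *If $|\eta|\le1-2\sigma$, then*
$$
e_n(x)\ge\sigma\,n\Pr[W_n>W_1+\dots+W_{n-1}].
$$

The Hilbert kernel meets both demands because its weights have a tail $\Pr[W>u]$ of order $1/u$. On data of dimension $s<d$ the tail becomes $u^{-s/d}$, which is too heavy. No other decreasing function of distance avoids this problem.

**Proposition 5.** *Let $K(x,x')=\kappa(\|x-x'\|)$ with $\kappa\ge0$ non-increasing. Then $K$ cannot be consistent both for the uniform distribution on a unit square and for the uniform distribution on a unit segment.*

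## 4 The Consistency of the Mean Classifier

We need weights with tail $1/u$ whatever the marginal. We first turn a normal variable into such a weight, and then find a statistic of $x-x'$ that is always nearly normal.

### 4.1 From Normal Variables to Heavy Tails

The series
$$
H(t)=\sum_{q\ge1}\frac{t^{2q}}{(2q-1)!!}=t\,e^{t^2/2}\int_0^te^{-v^2/2}\,dv
$$
is asymptotic to $1/\Pr[|Z|>|t|]$, so $H(Z)$ has the required tail. Its coefficients are non-negative, so composing with it preserves positive definiteness. We use it in blocks,
$$
H_j(t)=\sum_{q=2^j}^{2^{j+1}-1}\frac{t^{2q}}{(2q-1)!!},\qquad j\ge1.
$$

**Lemma 6.** *For all $j\ge1$ and $u>0$,*
$$
\mathbb EH_j(Z)=2^j,\qquad \mathbb EH_j(Z)^2\le16^{2^j},
$$
$$
\mathbb E(H_j(Z)\wedge u)^2\le2u,\qquad \mathbb E(H_j(Z)\wedge1)\le4e^{-2^j/11}.
$$

### 4.2 A Statistic that is Normal for Every Marginal

A *cosine sum* is a function
$$
g(z)=\sqrt{2/r}\,\sum_{l=1}^r\cos\langle\xi_l,z\rangle,\qquad \xi_1,\dots,\xi_r\in\mathbb R^d.
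$$
Call $F:\mathbb R\to\mathbb R$ *tame* if it is locally Lipschitz and its derivative has polynomial growth. For $R\ge1$, let $\mathcal M_R$ be the set of Borel measures $\nu$ on $B(0,R)$, of mass at most one, such that $\nu(B(x,\delta))\le R\delta^{1/R}$ for all $x$ and $\delta>0$.

**Theorem 7 (Simultaneous Normality).** *For every $R\ge1$, $\epsilon>0$ and finite set $\mathcal F$ of tame functions, there is a cosine sum $g$ such that*
$$
\left|\iint\big(F(g(x-x'))-\mathbb EF(Z)\big)\,d\nu(x)\,d\nu'(x')\right|\le\epsilon
$$
*for all $F\in\mathcal F$ and all $\nu,\nu'\in\mathcal M_R$.*

The order of the quantifiers is what matters. The measures may be chosen *after* the frequencies, and may live on sets of dimension as small as $1/R$.

### 4.3 One Kernel for Every Dimension

Fix a smooth, radial, radially non-increasing, positive definite function $b\ge0$, with $b(0)=1$ and $b(z)>0$ exactly when $\|z\|<1$. The normalized self-convolution of a standard bump of radius $1/2$ will do. Put
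$$
\theta=(2/3)^{1/d},\qquad b_j(z)=b(z/\theta^j),\qquad \epsilon_j=e^{-2^j}.
$$
Let $\mathcal F_j$ consist of $H_j$, of $H_j\wedge u$ for all integers $1\le u\le2^{2^{j+4}}$, and of the squares of these functions. Let $g_j$ be given by Theorem 7 with $R=j$, $\mathcal F=\mathcal F_j$ and $\epsilon=\epsilon_j^2/|\mathcal F_j|$. Our kernel is
$$
K_\star(x,x')=\sum_{j\ge1}k_j(x-x'),\qquad k_j(z)=b_j(z)\,H_j(g_j(z)).
$$
Each $k_j$ is smooth, non-negative and, by the Schur product theorem, positive definite. Away from the diagonal the sum is locally finite, and hence smooth. The construction depends only on the ambient dimension $d$.

**Theorem 8 (Consistency in Every Dimension).** *The kernel $K_\star$ is consistent for every Frostman marginal and for every marginal with a Lebesgue density. If $\mu$ is Frostman, then for $\mu$-almost every $x$ with $\eta(x)\neq0$,*
$$
e_n(x)=O(1/\log n),
$$
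*with a constant that may depend on $P$ and $x$.*

No smoothness of $\eta$ is assumed. In effect the sample size selects a bandwidth. Levels $j$ well below $\log_2\log n$ are close to their expectations, which are local averages of the labels. Levels well above it are almost always negligible on the sample. Only a bounded number of levels lie in between, and the $1/u$ tail controls them.

The same argument handles regression.

**Corollary 9.** *Let $\mu$ be as in Theorem 8, and allow responses $y\in[-1,1]$. Then, with $0/0=0$,*
$$
\mathbb E\int\left|\frac{\sum_iy_iK_\star(x_i,x)}{\sum_iK_\star(x_i,x)}-\eta(x)\right|d\mu(x)\to0.
$$

### 4.4 Lower Bounds for a Fixed Kernel

The Frostman condition is a quantitative form of non-atomicity. Non-atomicity alone is not enough, even if we give up translation invariance, continuity and positive definiteness.

**Theorem 10 (No Kernel Suits Every Marginal).** *For every kernel $K$ there is a non-atomic marginal for which $K$ is not consistent.*

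The slow rate in Theorem 8 is also not an artefact of the construction. Lemmas 3 and 4, with a classical argument for random walks of infinite mean [6], give the following.

**Proposition 11.** *Let $K$ be consistent for a non-atomic $\mu$, and let $P$ have marginal $\mu$ and $|\eta|\le1-2\sigma$ for some $\sigma>0$. Then $\sum_n e_n(x)/n=\infty$ for $\mu$-almost every $x$.*

Thus, under label noise, no consistent kernel has pointwise error $O((\log n)^{-1-\epsilon})$, even if it is designed for the marginal.

### 4.5 Comparisons with Previous Work

#### 4.5.1 The Hilbert Kernel

The closest result is that of Devroye, Györfi and Krzyżak [4], who proved consistency of $\|x-x'\|^{-d}$ for bounded responses and marginals with a density. The idea of replacing a bandwidth by weights on the edge of integrability is theirs. Mitra and Sire [10] obtained a pointwise squared error of order $1/\log n$ for that estimate, under regularity conditions.

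Wang and Scott [15] extended consistency to a given Riemannian manifold, using its geodesic distance and its dimension. Radhakrishnan, Belkin and Uhler [11] obtained the Hilbert kernel as a limit of deep networks whose activation depends on the dimension. Barzilai, Kornowski and Shamir [1] showed that every other exponent is inconsistent, and discuss how to choose one when the intrinsic dimension is unknown.

Each of these consistent kernels is matched to one dimension. Theorem 8 covers all the marginals of [4], together with all Frostman marginals, using one kernel.

#### 4.5.2 Kernel Rules with a Bandwidth

If the kernel may change with $n$, universal consistency is classical [5, Chapter 10], and singular kernels can attain minimax rates [2]. Theorem 10 shows that the first of these properties requires that freedom.

#### 4.5.3 Random Features and Extractors

Our cosine sums are the random Fourier features of Rahimi and Recht [12] for a very narrow Gaussian kernel. We normalize by $\sqrt r$ rather than $r$, so what we use is their approximation *error*.

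Theorem 7 can be read as the construction of a two-source extractor, and its union bound follows the probabilistic argument of Chor and Goldreich [3]. Our extractor must also be positive definite and translation invariant, so its values cannot be drawn independently. We recover enough independence on generic configurations of points by Lindeberg's replacement method [13].

## 5 Tying it All Together: Consistency and Robustness

Immunity to label noise, in the sense of [14], says that noise does not change the limiting classifier. It does not say that this classifier is accurate [8]. With $K_\star$ we have both.

**Corollary 12.** *Let the marginal of $P$ be as in Theorem 8. Flip each training label independently, with an unknown probability $\sigma(x_i)<\frac12$. Then the expected regret on $P$ of the mean classifier with kernel $K_\star$ tends to zero.*

Indeed, the noise replaces $\eta$ by $(1-2\sigma)\eta$, which has the same sign. By Theorem 8, $e_n\to0$ in $\mu$-measure on $\{\eta\ne0\}$.

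There is a price. The guarantees of [14] against arbitrary contamination use a bounded feature map, and by Lemma 3 no such map is consistent for any non-atomic marginal.

## 6 Conclusion

The mean classifier needs neither a bandwidth nor the intrinsic dimension in order to be consistent, although it does need some control on how concentrated the instances are. Ours is an existence result: the frequencies are chosen at random, and there are far too many of them for practical use. We have not located the exact boundary between Theorems 8 and 10.

## A Proofs of Theorems in the Main Text

We repeatedly use the following form of Markov's inequality. For non-negative random variables $X_i$ and $u>0$,
$$
\Pr\Big[\sum_iX_i\ge u\Big]\le\frac1u\sum_i\mathbb E(X_i\wedge u).\tag{1}
$$

### A.1 Proof of Lemma 3

Suppose the integral is finite on a set $A$ with $\mu(A)>0$. For $x\in A$ write $\mathcal K\varphi(x)=\int K(x',x)\varphi(x')\,d\mu(x')$. By the law of large numbers, $f_n(x)\to\mathcal K\eta(x)$. Consistency therefore forces $\eta\,\mathcal K\eta\ge0$ almost everywhere on $A$, for every measurable $\eta$ with $|\eta|\le1$.

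As $\mu$ is non-atomic, there are functions $\zeta_1,\zeta_2,\ldots$ that are independent fair signs under $\mu$. For a box $E$, take $\eta_l=\frac13\mathbf 1_E+\frac23\zeta_l$, which has the sign of $\zeta_l$. The $\zeta_l$ are bounded and orthonormal, so their integrals against any $L^1(\mu)$ function tend to zero. Hence $\mathcal K\eta_l\to\frac13\mathcal K\mathbf 1_E$ on $A$. At almost every $x$, the sequence $\zeta_l(x)$ takes both signs infinitely often. It follows that $\mathcal K\mathbf 1_E=0$ almost everywhere on $A$.

Letting $E$ range over rational boxes, we get $K(\cdot,x)=0$ $\mu$-almost everywhere, for almost every $x\in A$. At such $x$ the classifier predicts $1$ almost surely. This contradicts consistency for $\eta\equiv-1$. ∎

### A.2 Proof of Lemma 4

The $n$ events $\{W_i>\sum_{l\ne i}W_l\}$ are disjoint and equally likely. On the $i$th event, the prediction is the sign of $y_iK(x_i,x)$. Given the instances, each value of $y_i$ has probability at least $\sigma$. ∎

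### A.3 Proof of Proposition 5

Put $a_j=2^{-j}\kappa(2^{-j})$. By Lemma 3, consistency on the square implies $\sum_j2^{-j}a_j=\infty$. So $(2/3)^ja_j$ is unbounded, and there are infinitely many $j\ge4$ with $a_j>0$ and $a_i\le(2/3)^{j-i}a_j$ for all $1\le i\le j$.

Take such a $j$, and consider any test point on the segment. Let $u=\kappa(2^{-j})=2^ja_j$ and $n=2^{j-4}$. Splitting the segment according to dyadic distance from the test point,
$$
\mathbb E(W_1\wedge u)\le2a_j+2\sum_{i=1}^ja_i\le8a_j.
$$
By (1), $W_1+\dots+W_{n-1}<u$ with probability at least $1/2$. Independently, $W_n\ge u$ with probability at least $2^{-j}$. For $\eta\equiv\frac12$, Lemma 4 gives $e_n(x)\ge1/128$. ∎

### A.4 Proof of Lemma 6

The first claim follows from $\mathbb EZ^{2q}=(2q-1)!!$. Since $(4q-1)!!\le4^q((2q-1)!!)^2$, the $q$th term of $H_j(Z)$ has $L^2$ norm at most $2^q$. Summing over $q<2^{j+1}$ gives the second claim.

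By the standard Gaussian tail bound,
$$
H_j(t)\le H(t)\le\sqrt{\pi/2}\,|t|\,e^{t^2/2}\le1/\Pr[|Z|>|t|].
$$
Thus $\Pr[H_j(Z)>v]\le1/v$. Integrating against $2v\,dv$ on $[0,u]$ gives the third claim.

Finally, $(2q-1)!!\ge(q/e)^q$. If $Z^2\le2^j/(2e)$, then the $q$th term of $H_j(Z)$ is at most $2^{-q}$, and $H_j(Z)\le2\cdot2^{-2^j}$. The complementary event has probability at most $2e^{-2^j/(4e)}$, and $4e<11$. ∎

### A.5 Proof of Theorem 7

Let $N\to\infty$, and put
$$
L=\log N,\qquad\delta=N^{-1/2},\qquad M=\lceil N^\alpha\rceil,\qquad D=M^2,\qquad r=D^6,
$$
where $\alpha>0$ is small in terms of $R$ and $\mathcal F$. Draw $\xi_1,\dots,\xi_r$ independently from $\mathcal N(0,N^2I_d)$. As $\mathcal F$ is finite, it suffices to fix $F\in\mathcal F$ and show that the claim holds for $F$ with probability tending to one. We will use
$$
0\le\mathbb E\cos\langle\xi_l,z\rangle=e^{-N^2\|z\|^2/2}\le e^{-N/8}\qquad\text{for }\|z\|\ge\delta/2.\tag{2}
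$$

**Step 1: truncation.** Let $\mathcal G=N^{-3}\mathbb Z^d\cap B(0,3R)$, a grid of $N^{O(1)}$ points. With probability tending to one, $\|\xi_l\|\le N^2$ for all $l$. On this event, moving $z$ by $O(N^{-3})$ changes $g(z)$ by $O(\sqrt r/N)$.

Hoeffding's inequality gives $\Pr[|g(z)-\mathbb Eg(z)|\ge L/2]\le2e^{-L^2/16}$. By (2), a union bound over $\mathcal G$ and rounding, with probability tending to one,
$$
|g(z)|\le L\qquad\text{whenever }\delta\le\|z\|\le2R.\tag{3}
$$

Clamp the argument of $F$ to $[-L,L]$ and mollify. This gives a smooth $\tilde F$ with $|\tilde F-F|\le1/L$ on $[-L,L]$, such that $\tilde F$ and its first three derivatives are bounded by some $C_N=L^{O(1)}$. In particular $\mathbb E\tilde F(Z)\to\mathbb EF(Z)$. Put
$$
Q=\frac{\tilde F-\mathbb E\tilde F(Z)}{2C_N}.
$$
Then $\mathbb EQ(Z)=0$, and $Q$ and its first three derivatives are bounded by one.

**Step 2: one generic configuration.** A configuration $(x_1,\dots,x_M,x_1',\dots,x_M')$ has $D$ differences $z_e=x_a-x'_c$, indexed by pairs $e=(a,c)$. Call it *$\rho$-generic* if all the vectors $z_e$, and all $z_e\pm z_{e'}$ with $e\ne e'$, have norm at least $\rho$.

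Fix a $\delta/2$-generic configuration, and let $V_l=(\sqrt2\cos\langle\xi_l,z_e\rangle)_e\in\mathbb R^D$. Then $(g(z_e))_e=r^{-1/2}\sum_lV_l$. Let $V_1',\dots,V_r'$ be independent standard normal vectors in $\mathbb R^D$. By (2) and the product formula for cosines, the first and second moments of $V_l$ and $V_l'$ agree entrywise to within $2e^{-N/8}$.

For $\lambda=\pm M^{-1/4}$, let
$$
\Psi(v)=\exp\Big(\lambda\sum_eQ(v_e)\Big).
$$
Its first and second partial derivatives are at most $2\Psi$ in absolute value. Along a line $v+th$, the $i$th derivative of the exponent is bounded by $\|h\|_1^i$, for $i=1,2,3$. The second order Taylor expansion of $\Psi(v+h)$ about $v$ therefore has remainder at most
$$
\|h\|_1^3\,e^{\|h\|_1}\,\Psi(v).
$$

Take $h=V_l/\sqrt r$ or $h=V_l'/\sqrt r$. Then $\|h\|_1$ is $D^{-2}$ times the average absolute coordinate of $V_l$ or $V_l'$. By Jensen's inequality, the expected remainder is $O(D^{-6})\Psi(v)=O(1/r)\Psi(v)$. The expectations of the two Taylor polynomials differ by $O(D^2e^{-N/8})\Psi(v)$, which is also $O(1/r)\Psi(v)$. Moreover, $\Psi(v+h)\ge e^{-\|h\|_1}\Psi(v)$ gives $\mathbb E\Psi(v+V_l'/\sqrt r)\ge\Psi(v)/3$. Hence, uniformly in $v$,
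$$
\mathbb E\Psi(v+V_l/\sqrt r)\le\big(1+O(1/r)\big)\,\mathbb E\Psi(v+V_l'/\sqrt r).
$$
Replacing the $V_l$ by the $V_l'$ one at a time, and then applying Hoeffding's lemma,
$$
\mathbb E\exp\Big(\lambda\sum_eQ(g(z_e))\Big)\le O(1)\big(\mathbb Ee^{\lambda Q(Z)}\big)^D\le O(1)\,e^{D\lambda^2/2}.
$$
By Markov's inequality, $|D^{-1}\sum_eQ(g(z_e))|\le M^{-1/4}$ except with probability $O(e^{-M^{3/2}/2})$.

**Step 3: all generic configurations.** There are only $e^{O(ML)}$ configurations in $\mathcal G$. So, with probability tending to one, the bound of Step 2 holds for all the $\delta/2$-generic ones. Any $\delta$-generic configuration in $B(0,R)$ rounds to one of these, and therefore satisfies
$$
\Big|\frac1D\sum_eQ(g(z_e))\Big|\le M^{-1/4}+O(\sqrt r/N).\tag{4}
$$

**Step 4: all measures.** Fix frequencies for which (3) and (4) hold, and let $\nu,\nu'\in\mathcal M_R$. If either has mass below $1/M$, then $|\iint Q(g(x-x'))\,d\nu\,d\nu'|\le1/M$. Otherwise, draw the $x_a$ and the $x_c'$ independently from the normalizations of $\nu$ and $\nu'$.

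Each of the $O(M^4)$ vectors in the definition of genericity is an integer combination of these points with some non-zero coefficient. Conditioning on all the other points shows that its norm is below $\delta$ with probability at most $MR\delta^{1/R}$. Averaging (4) over the configuration, and using $|Q|\le1$ when it is not generic, we obtain in both cases
$$
\Big|\iint Q(g(x-x'))\,d\nu\,d\nu'\Big|\le M^{-1/4}+O(\sqrt r/N)+O(M^5\delta^{1/R}).
$$
For small $\alpha$ this is at most a negative power of $N$, so it still tends to zero after multiplication by $2C_N$.

It remains to replace $\tilde F$ by $F$. By (3), pairs with $\|x-x'\|\ge\delta$ contribute an error of at most $1/L$. The other pairs have mass at most $R\delta^{1/R}$. Since $|g|\le\sqrt{2r}$ and $F$ is tame, they contribute $r^{O(1)}\delta^{1/R}$, which tends to zero for small $\alpha$. All of these bounds are uniform in $\nu$ and $\nu'$. ∎

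### A.6 Proof of Theorem 8

We first localize Theorem 7.

**Lemma 13.** *Let $\nu\in\mathcal M_j$, $F\in\mathcal F_j$ and $l\ge0$, and let $a$ be measurable with $|a|\le1$. Then*
$$
\int\left|\int a(x')\,b_l(x-x')\big(F(g_j(x-x'))-\mathbb EF(Z)\big)\,d\nu(x')\right|d\nu(x)\le\frac{8\epsilon_j^2}{|\mathcal F_j|}.
$$

*Proof.* Remove the absolute value by inserting the sign $\tau(x)$ of the inner integral. By Bochner's theorem, $b_l(x-x')$ is an average over $\omega$ of
$$
\cos\langle\omega,x\rangle\cos\langle\omega,x'\rangle+\sin\langle\omega,x\rangle\sin\langle\omega,x'\rangle.
$$
Thus $\tau(x)a(x')b_l(x-x')$ is an average of sums of two products $\varphi(x)\varphi'(x')$, with $|\varphi|,|\varphi'|\le1$. Splitting the factors into positive and negative parts gives eight integrals, each against a pair of measures in $\mathcal M_j$. Apply the defining property of $g_j$ to each. ∎

We also need the Lebesgue–Besicovitch differentiation theorem [9, Theorem 2.12 and Corollary 2.14]. Let $\mu$ be a finite Borel measure on $\mathbb R^d$ and $\varphi$ a bounded measurable function. At $\mu$-almost every $x$, as $\delta\to0$, the $\mu$-average of $\varphi$ over $B(x,\delta)$ tends to $\varphi(x)$, and $\delta^d/\mu(B(x,\delta))$ has a finite limit.

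We turn to the theorem. The only property of the labels that we use is $|y|\le1$.

**Step 1: good test points.** If $\mu$ is Frostman, let $A_j=B(0,j)$. If instead it has density $p$, let $A_j=\{x\in B(0,j):p(x)\le j/v_d\}$, where $v_d$ is the volume of the unit ball. In both cases the $A_j$ increase to a set of full measure, and the restriction $\mu_j$ of $\mu$ to $A_j$ lies in $\mathcal M_j$ for large $j$.

For a test point $x$, we suppress the argument $x-x'$ of $b_j$, $g_j$ and $k_j$ in integrals over $x'$. Define
$$
m_j=\int b_j\,d\mu,\qquad\eta_j=\int\eta\,b_j\,d\mu_j.
$$
Then $1\ge m_j\ge m_{j+1}$. Let $\beta>0$ be the value of $b$ at radius $\theta$, so that $b_{j-1}\ge\beta$ on $B(0,\theta^j)$, the support of $b_j$. We claim that $\mu$-almost every $x$ has the following properties.

**(a)** For some $c>0$, we have $m_j\ge c(2/3)^j$ for all $j$.

**(b)** $\eta_j/m_j\to\eta(x)$.

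**(c)** For all large $j$, all $F\in\mathcal F_j$, $a\in\{1,\eta\}$ and $l\in\{j-1,j\}$,
$$
\Big|\int a\,b_l\,F(g_j)\,d\mu_j-\mathbb EF(Z)\int a\,b_l\,d\mu_j\Big|\le\epsilon_j.
$$

Property (a) follows from $m_j\ge\beta\mu(B(x,\theta^{j+1}))$ and the differentiation theorem.

For (b), note that $b_j$ is a mixture of indicators of centred balls of radius at most $\theta^j$. Hence $m_j^{-1}\int\varphi\,b_j\,d\mu\to\varphi(x)$ almost everywhere, for each bounded $\varphi$. Apply this to $\eta$ and to each $\mathbf 1_{A_l^c}$. The latter shows that $\int_{A_j^c}b_j\,d\mu=o(m_j)$.

For (c), Lemma 13 and Markov's inequality show that the points of $A_j$ where it fails at level $j$ have measure at most $32\epsilon_j$. Now apply the Borel–Cantelli lemma.

Fix such an $x$ with $\eta(x)>0$; the negative case is symmetric. Choose $j_0$ so that (c) holds and $\eta_j\ge\eta(x)m_j/2$ for all $j\ge j_0$. For large $n$, define the integer $J$ and the number $\Lambda$ by
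$$
2^{J+3}\le\log_2n<2^{J+4},\qquad\Lambda=2^Jm_J.
$$
By (a), $\Lambda\ge c(4/3)^J\to\infty$. Write $f_n(x)=\sum_jT_j+\sum_jT_j'$, where
$$
T_j=\frac1n\sum_{i=1}^ny_i\,k_j(x-x_i)\,\mathbf 1[x_i\in A_j],
$$
and $T_j'$ is the corresponding sum over $x_i\notin A_j$.

**Step 2: the levels $j\le J$.** The levels below $j_0$ contribute $O(1)$ deterministically. For $j_0\le j\le J$, property (c) and Lemma 6 give
$$
\mathbb ET_j\ge2^j\eta_j-\epsilon_j,\qquad
\operatorname{Var}T_j\le\frac1n\int b_jH_j(g_j)^2\,d\mu_j\le\frac{16^{2^j}+1}{n}\le\frac2{\sqrt n}.
$$
The sum over these levels therefore has mean at least $\eta(x)\Lambda/2-O(1)$, and variance at most $2J^2/\sqrt n$.

**Step 3: the levels $J<j\le J+8$.** Let $u=\lceil n\Lambda\rceil$. Then $u\le n^2\le2^{2^{j+4}}$, so $H_j\wedge u$ and its square belong to $\mathcal F_j$. By (c) and Lemma 6,
$$
I_j:=\int_{\{b_j>0\}}(H_j(g_j)\wedge u)^2\,d\mu_j\le\frac{2um_{j-1}+\epsilon_j}{\beta}=O(um_J),
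$$
where we used $m_{j-1}\le m_J$ and $um_J\to\infty$. Let $\tilde T_j$ be $T_j$ with $H_j\wedge u$ in place of $H_j$. Then
$$
\Pr[T_j\ne\tilde T_j]\le\frac{nI_j}{u^2}=O(2^{-J}),\qquad
\operatorname{Var}\tilde T_j\le\frac{I_j}n=O(2^{-J}\Lambda^2).
$$
By (c) again, $\mathbb E\tilde T_j\ge\eta_j\,\mathbb E(H_j(Z)\wedge u)-\epsilon_j\ge-\epsilon_j$.

**Step 4: the levels $j>J+8$.** We have
$$
k_j\wedge1\le\beta^{-1}b_{j-1}\,(H_j(g_j)\wedge1),\tag{5}
$$
so (c) and Lemma 6 give $\int(k_j\wedge1)\,d\mu_j=O(e^{-2^j/11})$. Since $2^{J+9}>32\log_2n$, inequality (1) yields
$$
\Pr\Big[\sum_{j>J+8}|T_j|\ge1\Big]\le n\sum_{j>J+8}O(e^{-2^j/11})=O(1/n).
$$

Steps 2 to 4 and Chebyshev's inequality now show that
$$
\Pr\Big[\sum_jT_j<\tfrac14\eta(x)\Lambda\Big]=O(2^{-J})=O(1/\log n).\tag{6}
$$
If $\mu$ is Frostman, then $T_j'=0$ for $j\ge\|x\|+1$, so $\sum_jT_j'=O(1)$. As $\Lambda\to\infty$, we get $e_n(x)=O(1/\log n)$. Consistency follows by dominated convergence.

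**Step 5: densities.** It remains to control the $T_j'$ when $\mu$ has a density. For $j\ge2$, apply Lemma 13 to the uniform distribution on $B(0,2)$, and restrict the outer integral to $B(0,1)$. This gives
$$
\int b_l(z)F(g_j(z))\,dz=\mathbb EF(Z)\int b_l(z)\,dz+O(\epsilon_j),\qquad F\in\mathcal F_j.
$$
By Lemma 6 and (5), $\int k_j\,dz=O((4/3)^j)$ and $\int(k_j\wedge1)\,dz=O(e^{-2^j/11})$. Define
$$
\rho_n(x)=(3/4)^J\sum_{j\le J+8}\int_{A_j^c}k_j\,d\mu,\qquad
\rho_n'(x)=n\sum_{j>J+8}\int(k_j\wedge1)\,d\mu.
$$
By Fubini's theorem,
$$
\int\rho_n\,dx=O\Big(\sum_{j\le J+8}(4/3)^{j-J}\mu(A_j^c)\Big)\to0,\qquad \int\rho_n'\,dx=O(1/n).
$$
As $\mu$ has a density, $\rho_n$ and $\rho_n'$ tend to zero in $\mu$-measure. At a good point $x$, Markov's inequality, (a) and (1) give
$$
\Pr\Big[\sum_j|T_j'|\ge\tfrac18|\eta(x)|\Lambda+1\Big]\le\frac{8\rho_n(x)}{c\,|\eta(x)|}+\rho_n'(x).
$$
Together with (6), this shows that $\Pr[\eta(x)f_n(x)\le0]\to0$ in $\mu$-measure on $\{\eta\ne0\}$. Consistency follows. ∎

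### A.7 Proof of Corollary 9

The preceding proof applies to any responses in $[-1,1]$. It shows that the event $\{\eta(x)\ne0,\ \eta(x)f_n(x)\le0\}$ has vanishing probability, jointly over $x$ and the sample.

Applied to $y\equiv1$, this shows that the denominator is positive with probability tending to one. Applied to $(y-t)/2$, for $t\in[-1,1]$, it shows that the probability of the ratio and $\eta(x)$ lying strictly on opposite sides of $t$ tends to zero. Letting $t$ range over a fine finite grid gives convergence in probability. Both quantities are bounded, so convergence in mean follows. ∎

### A.8 Proof of Theorem 10

We use two facts from descriptive set theory.

- A Borel function between Polish spaces has a continuous restriction to some comeagre set [7, Theorem 8.38].
- By Mycielski's theorem, for every comeagre $G\subseteq\mathbb R^d\times\mathbb R^d$ there is a Cantor set $C$ such that $(x,x')\in G$ for all distinct $x,x'\in C$ [7, Theorem 19.1].

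Hence there is a Cantor set $C$ such that $K$ is continuous on pairs of distinct points of $C$.

Suppose that $K$ is consistent for every non-atomic marginal. Every non-empty clopen subset of $C$ carries such a marginal. By Lemma 3, $|K|$ is unbounded on pairs of distinct points of each such subset.

We build non-empty clopen sets $C_v\subseteq C$, indexed by binary words, starting from $C_\emptyset=C$. Suppose the disjoint sets at depth $j$ have been chosen. By compactness, some $M_j\ge1$ bounds $|K|$ on pairs lying in different sets of depth $j$. In each $C_v$ of depth $j$, choose distinct points $a,a'$ with $|K(a,a')|>2^jM_j$. Let $C_{v0},C_{v1}\subseteq C_v$ be disjoint clopen neighbourhoods of these points, of diameter at most $2^{-j}$, with $|K|>2^jM_j$ on $C_{v0}\times C_{v1}$.

Let $\mu$ give mass $2^{-j}$ to each set of depth $j$. It is non-atomic. Take $n=2^j$ and a test point $x$ in the support of $\mu$, lying in the set $C_v$ of depth $j$. Suppose that $x_n$ falls in the child of $C_v$ not containing $x$, and that $x_1,\dots,x_{n-1}$ fall outside $C_v$. Then $W_n>W_1+\dots+W_{n-1}$. For $\eta\equiv\frac12$, Lemma 4 gives
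$$
e_n(x)\ge\frac14\cdot n\cdot\frac1{2n}\Big(1-\frac1n\Big)^{n-1}\ge\frac1{8e}.
$$
This holds for every $j$, contradicting consistency for $\mu$. ∎

### A.9 Proof of Proposition 11

The argument is that of Erickson [6]. By Lemma 3, we may fix $x$ such that $W=W_1$ has infinite mean. Let $h(t)=\mathbb E(W\wedge t)$ for $t>0$.

By (1), $\Pr[W_1+\dots+W_{n-1}<t]\ge\frac12$ whenever $n-1\le t/(2h(t))$. Conditioning on the last weight and summing Lemma 4 over $n$,
$$
\sum_n\frac{e_n(x)}n\ge\frac\sigma4\,\mathbb E\Big[\frac W{h(W)};\,W>0\Big].
$$
Suppose the right side is finite, and choose $t_0>0$ with $\mathbb E[W/h(W);W>t_0]\le\frac12$. Both $h(t)$ and $t/h(t)$ are non-decreasing, so $(W\wedge t)/h(t)\le W/h(W)$. Therefore $h(t)\le t_0+h(t)/2$ for all $t$. This gives $\mathbb EW\le2t_0$, a contradiction. ∎

## References

[1] D. Barzilai, G. Kornowski and O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480, 2025.

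[2] M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? In *AISTATS*, 2019.

[3] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

[4] L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65, 1998.

[5] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185, 1973.

[7] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] P. M. Long and R. A. Servedio. The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss. arXiv:2112.04590, 2021.

[9] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

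[10] P. P. Mitra and C. Sire. AI without networks. arXiv:2106.03354.

[11] A. Radhakrishnan, M. Belkin and C. Uhler. Wide and deep neural networks achieve consistency for classification. *Proceedings of the National Academy of Sciences*, 120, 2023.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[13] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.

[14] B. van Rooyen, A. K. Menon and R. C. Williamson. Sparse robust classification via the kernel mean. arXiv:1506.01520, 2015.

[15] Y. Wang and C. Scott. Consistent interpolating ensembles via the manifold-Hilbert kernel. arXiv:2205.09342, 2022.
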